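# In-Context Composition Requires Logarithmic Depth in Smooth Transformers with Polynomial Scale and Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many layers a softmax Transformer needs to run $m$ subroutines whose weights are written in its prompt. For rotations of $\mathbb R^d$, with $d$ large and $m\le d^{1/\log\log d}$, we prove that the answer is $\Theta(\log m)$ in the following class. Size, weights and activations are polynomial in $d$. Activation functions are analytic, as GELU and SiLU are. Each prompt entry is a low-degree polynomial in one subroutine's weights. The *scores* (attention logits, pre-activations and normalization ratios) are polylogarithmic in $d$. A shallower model in this class gains almost nothing over predicting zero on random rotations. The proof needs no complexity conjecture, causal mask or limit on precision. In the same class, in-context linear regression has depth $\Theta(\log\kappa+\log\log(1/\epsilon))$, for dimension $N$, condition number $3\le\kappa\le N^{1/\log\log N}$ and accuracy $1/N\le\epsilon\le1/8$.

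## 1 Introduction

We study the depth cost of *prompts as programs*. Hu et al. (2026) show that a frozen softmax Transformer can read the weights of $m$ subroutines from its prompt and execute their composition in one pass. Their executor has $8m$ layers. This raises a basic question about in-context computation. Must depth grow with the length of the program, or can polynomial width replace it?

Known lower bounds leave this question open, even for linear subroutines.

- **Communication bounds** are unconditional, but they need a bottleneck. They cover one layer (Peng et al., 2024), or causal models whose width is a small power of the prompt length (Chen et al., 2025).
- **Conditional bounds** cover unmasked models, but they rest on open conjectures (Merrill & Sabharwal, 2023; Sanford et al., 2024).
- **Degree and sensitivity bounds** work for linear attention (Gatmiry et al., 2024) or for very sensitive targets (Hahn & Rofin, 2024). Softmax has no finite degree, and a product of a few rotations is not sensitive.

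The executor of Hu et al. (2026) is unmasked, wide and real-valued, so none of these tools settles the question for its architecture. Their prompt format suggests another tool. A prompt that stores real weights can be *differentiated with respect to the program*. We use such derivatives to measure whether a neuron knows the composite of a stretch of subroutines. We prove that the longest stretch it can know grows by only a constant factor per layer.

**Contributions.** The results concern the class described in the abstract, which Section 2 defines.

- **Depth Lower Bound.** Depth $D$ and scale $d^C$ cannot compose more than $(2C)^{O(D)}$ random rotations (Theorem 3.1). Scores may be as large as $d^{c/(CD)}/\log d$, and even this bound may fail on a very rare event. Attention may therefore be sharp, and the model may be much wider than its prompt.
- **Matching Construction.** Depth $1+\lceil\log_2(m+1)\rceil$ suffices for all nonexpansive linear subroutines, with logits at most $1$ (Theorem 4.1).
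- **Algorithm Emulation.** The layer count of Newton-type iterations is optimal for worst-case in-context linear regression, in the range given in the abstract (Theorem 4.2). For an expansive subroutine, depth $\Omega(m/\log(B\log W))$ is necessary at scale $W$ and score bound $B$ (Proposition 4.1).

**Organization.** Section 2 defines the model. Section 3 develops the lower bound, and Section 4 gives constructions and consequences. Sections A and B discuss limitations and related work. Sections C and D contain the background and proofs.

**Notation.** Logarithms are natural unless marked. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_{\rm op}$ for the operator norm. We write $\|\cdot\|_p$ for the $L^p$ norm over random inputs. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 Preliminaries

### 2.1 Transformers, Scale and Scores

**Definition 2.1** (Smooth Transformer). *A Transformer of depth $D\ge1$ consists of an affine embedding, $D$ blocks and an affine readout. A block has a multi-head attention layer and an optional two-layer feed-forward network, which may be gated. A head computes $V\sigma(K^\top Q)$. Here $K,Q,V$ are tokenwise affine images of its input, and $\sigma$ is column-wise softmax. Residual connections, any fixed mask, and layer or RMS normalization are allowed.*

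*The activation $\varphi$ is real on $\mathbb R$. It is holomorphic on $|\operatorname{Im}z|<1$ and satisfies $|\varphi(z)|\le2(1+|z|)$ there. Arithmetic is exact.*

GELU, SiLU, softplus, sigmoid and tanh qualify. ReLU does not.

**Definition 2.2** (Scale and Scores). *A Transformer has* scale $W$ *on a set of inputs if $W$ bounds:*

- *its context length, dimensions and head counts;*
- *the magnitudes of its weights, inputs and residual-stream entries.*

*Each normalization divides a token by some $\sqrt v$. We require $v\ge v_0$ on all these inputs, for a constant $v_0\ge1/W$ that may depend on the layer and token.*

*The* scores *are the attention logits, the arguments of $\varphi$, and the ratios $v/v_0$. Bounds on scores refer to their absolute values.*

Logits of size $O(\log W)$ already let a head put almost all of its mass on one token.

### 2.2 The Composition Task

The subroutines are $f_i(x)=A_ix$ with $A_1,\dots,A_m\in SO(d)$. The data is a fixed unit vector $x$. For $0\le i\le j\le m$, put
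$$M_{ji}:=A_jA_{j-1}\cdots A_{i+1},\qquad M_{ii}:=I .$$
The target is $M_{m0}x$. In all expectations the $A_i$ are independent and Haar distributed. Predicting zero has squared error $1$.

**Definition 2.3** (Prompt Interface). *An interface has* degree $B$ *if, for the given $x$, every input entry is a polynomial of degree at most $B$ in the entries of a single $A_i$.*

The weight encoding of Hu et al. (2026) has degree $1$. Subroutines may be laid out along features or tokens, in any order. Repetition, padding and positional encodings are allowed.

## 3 In-Context Depth Lower Bound

### 3.1 Proof Strategy Overview

- **Step 1: Regularity.** Large weights cannot make a neuron steep if it stays bounded and analytic. Each derivative costs a factor $(B\log d)^{O(D)}$ rather than $d^{C}$.
- **Step 2: Links.** We differentiate a neuron in $A_i$ and $A_j$, and contract the result with the product between these positions. We call this contraction a *link*. It is large when the neuron knows that product.
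- **Step 3: Subdivision.** Integration by parts replaces one link with two shorter links. The error carries a factor $1/d$.
- **Step 4: Descent.** We split a link into $O(C)$ pieces and apply the chain rule. A piece that joins two different factors gains $d^{-1/2}$ by linear algebra. A piece inside one factor gains $d^{-1/2}$ by induction on depth. Together these gains pay for the size and weights of the layer.

### 3.2 Circuits and Regularity

**Definition 3.1** (Smooth Circuit). *A circuit of scale $W\ge1000$ consists of real functions called gates, each bounded by $W$. Leaves have level $0$. Every other gate is $u=\Phi(h_1,\dots,h_n)$, where $n\le W$ and the $h_j$ have lower level. There are four types:*

1. *Affine: $u=a_0+\sum_ja_jh_j$, with $\sum_{j\ge0}|a_j|\le W$.*
2. *Product: $u=h_1h_2$.*
3. *Softmax: $u=e^{h_1}/\sum_je^{h_j}$.*
4. *Activation: $u=\varphi(h_1)$, where $\varphi$ is holomorphic and bounded by $W$ on the open complex $1$-neighborhood of the range of $h_1$.*

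*The inputs of softmax and activation gates are the circuit's scores.*

**Lemma 3.1** (Transformers Are Circuits). *A Transformer of depth $D$ and scale $W\ge3$ is a circuit with $O(D)$ levels and scale $W^{O(1)}$. Its leaves are the input entries. Its scores are those of the Transformer, up to a factor $2$.*

*Proof.* Projections, biases, sums and residual connections are affine gates. Query-key terms, probability-value terms, squares and gating are product gates. For normalization, apply $h\mapsto h^{-1/2}$ to $h=2v/v_0\ge2$ and rescale. Each block uses a constant number of levels. All its intermediate values and coefficient sums are $W^{O(1)}$. $\square$

**Lemma 3.2** (Analytic Strip). *Consider a circuit on $\mathbb R^r$, and let $\beta\ge1$. Suppose each leaf is a trigonometric polynomial of degree at most $\beta$ in one coordinate. Suppose all scores are at most $\beta$. Then every gate $u$ of level at most $\ell$ extends holomorphically to*
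$$\max_i|\operatorname{Im}z_i|<\rho_\ell:=(120\beta\log W)^{-(\ell+1)},$$
*and satisfies $|u|\le3\max\{1,\sup_{\mathbb R^r}|u|\}$ there.*

*Proof.* See Section D.1. $\square$

**Standing Setup.** Through Proposition 3.1, fix a circuit on $SO(d)^m$ with $d\ge3$, at most $L$ levels and scale $W=d^C$, where $C\ge7$ is an integer. Let $1\le B\le W$. Each leaf is a polynomial of degree at most $B$ in one $A_i$. Outside an event of probability $\delta$, all scores are at most $B$.

Put $\mu(u):=B$ if $u$ is a score and $\mu(u):=W$ otherwise. Define
$$k:=4C+2,\qquad s:=(L+1)k^2,\qquad p_\ell:=s^{L-\ell}\log_2W,\qquad \Lambda_\ell:=(2400Bs^2\log W)^{\ell+1}.$$
With the absolute constant $c_R$ of Lemma 3.4, assume
$$(2\Lambda_L)^k(1+c_Rp_0^2)\le\sqrt d,\qquad \delta\le W^{-8(L+1)sp_0}.\tag{1}$$

**Derivatives.** Let $\Omega_{ab}:=e_ae_b^\top-e_be_a^\top$. Let $\partial_i^{ab}$ be the derivative at $t=0$ along $A_i\mapsto e^{t\Omega_{ab}}A_i$. For $S\subseteq[m]$, define
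$$\nabla_Su:=d^{-|S|/2}\Big(\prod_{i\in S}\partial_i^{a_ib_i}\,u\Big)_{(a_i,b_i)\in[d]^2,\ i\in S}.$$
This tensor has two legs, $a_i$ and $b_i$, for each $i\in S$. Derivatives at different positions commute.

**Lemma 3.3** (Derivative Bound). *If $u$ has level at most $\ell$ and $1\le|S|\le s$, then*
$$\big\||\nabla_Su|\big\|_{p_0}\le\mu(u)\Lambda_\ell^{|S|}.$$

*Proof.* See Section D.2. $\square$

### 3.3 Links

**Definition 3.2** (Link). *A* link *of $S$ is a pair $(i,j)$ of consecutive elements $i<j$ of $S$. Its length is $j-i$. To* contract *it, multiply by $d^{-1/2}(M_{ji})_{b_ja_i}$ and sum over $b_j$ and $a_i$. For a set $\mathcal E$ of links, let $\Psi(u;S,\mathcal E)$ be the norm of $\nabla_Su$ after all links in $\mathcal E$ are contracted.*

The tensor $d^{-1/2}M_{ji}$ has norm $1$, and different links use different legs. Hence removing a link from $\mathcal E$ cannot decrease $\Psi$.

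**Lemma 3.4** (Subdivision). *Let $(i,j)\in\mathcal E$ and $i<q<j$. Put*
$$S^+=S\cup\{q\},\qquad\mathcal E^-=\mathcal E\setminus\{(i,j)\},\qquad\mathcal E^+=\mathcal E^-\cup\{(i,q),(q,j)\}.$$
*There is an absolute constant $c_R$ such that, for every smooth $u$ and $p\ge2$,*
$$\|\Psi(u;S,\mathcal E)\|_p\le2\|\Psi(u;S^+,\mathcal E^+)\|_p+\frac{c_Rp^2}{d}\Big(\|\Psi(u;S^+,\mathcal E^-)\|_p+\|\Psi(u;S,\mathcal E^-)\|_p\Big).$$

*Proof.* See Section D.3. $\square$

For a partition $\pi$ of $S$, let $\operatorname{cut}(\pi)$ count the links of $\mathcal E$ whose ends lie in different parts. Let $\mathcal E_I$ be the set of links with both ends in the part $I$.

**Lemma 3.5** (Chain Rule with Cuts). *For a non-leaf gate $u=\Phi(h_1,\dots,h_n)$ and nonempty $S$, the following holds at every input:*
$$\Psi(u;S,\mathcal E)\le2W^2(2B|S|)^{|S|}\sum_\pi d^{-\operatorname{cut}(\pi)/2}\prod_{I\in\pi}\max_j\frac{\Psi(h_j;I,\mathcal E_I)}{\mu(h_j)}.$$

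*Proof.* See Section D.4. $\square$

These lemmas yield the central estimate.

**Proposition 3.1** (Long Links Are Small). *Let $0\le\ell\le L$, and let $u$ have level at most $\ell$. Suppose $S\ne\emptyset$, every link in $\mathcal E$ has length at least $k^\ell$, and $|S|+k|\mathcal E|\le(L-\ell+1)k^2$. Then*
$$\|\Psi(u;S,\mathcal E)\|_{p_\ell}\le\mu(u)\,\Lambda_\ell^{|S|}\,d^{-|\mathcal E|/2}.$$

*Proof.* See Section D.5. $\square$

**Depth Lower Bound.** We now return to Transformers.

**Theorem 3.1** (Shallow Transformers Cannot Compose). *There is an absolute constant $c_0\ge2$ with the following property. Let $d\ge3$, $C\ge1$, $B\ge2$ and $D\ge1$ satisfy*
$$m\ge(2C)^{c_0D},\qquad(B\log d)^{c_0CD}\le d.\tag{2}$$
*Let $T$ be a smooth Transformer of depth $D$ with an interface of degree $B$. Suppose it has scale $d^C$ on all rotation prompts. Suppose all its scores are at most $B$ with probability at least $1-\exp(-(\log d)^{c_0D})$.*

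*Then every output coordinate $u$, every unit vector $e$ and every $j$ with $(2C)^{c_0D}\le j\le m$ satisfy*
$$\big|\mathbb E[u\cdot e^\top M_{j0}x]\big|\le d^{-7}.$$
*In particular, if $T$ outputs a vector in $\mathbb R^d$, then*
$$\mathbb E\,|T-A_m\cdots A_1x|^2\ge1-2d^{-6}.$$

*Proof.* See Section D.6. $\square$

**Remark 3.1.** For fixed $D$ and $C$, a *constant* number of subroutines is already too many. The model's weights may depend on $d$, $m$ and $x$.

**Corollary 3.1.1.** *Fix $C,\alpha\ge1$, and let $d$ be sufficiently large. Let a smooth Transformer have scale $d^C$, interface degree $(\log d)^\alpha$, and mean squared error at most $0.99$. Then $D\ge c\log m$, with $c=c(C,\alpha)>0$, in each of two cases:*

1. *All scores are always at most $(\log d)^\alpha$, and $m\le d^{1/\log\log d}$.*
2. *Every score $h$ satisfies $\Pr[|h|>t(\log d)^\alpha]\le2e^{-t}$ for all $t>0$, and $m\le\exp\sqrt{\log d/\log\log d}$.*

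*Proof.* Suppose $D<c\log m$ with $c$ small. The first inequality in (2) then holds.

In case 1, take $B=(\log d)^\alpha$. The logarithm of $(B\log d)^{c_0CD}$ is $O_{C,\alpha}(D\log\log d)$, which is at most $\log d$.

In case 2, take $B=2(\log d)^{c_0D+\alpha}$. A union bound over the $d^{O(C)}$ scores gives the required probability. The logarithm is now $O_{C,\alpha}(D^2\log\log d)$, which is again at most $\log d$.

In both cases Theorem 3.1 contradicts the error bound. $\square$

## 4 In-Context Composition and Algorithm Emulation

### 4.1 One-Pass Composition

A balanced product tree matches the lower bound.

**Theorem 4.1** (Logarithmic-Depth Executor). *For all $d\ge2$, $m\ge1$ and $0<\epsilon<1$, there is an attention-only Transformer with residual connections and the following properties. It has depth $1+\lceil\log_2(m+1)\rceil$, scale $(dm/\epsilon)^{O(1)}$, interface degree $1$ and logits at most $1$. It computes $A_m\cdots A_1x$ within $\epsilon$ whenever all $\|A_i\|_{\rm op}\le1$ and $|x|\le1$.*

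*Proof.* See Section D.7. $\square$

So the optimal depth is $\Theta(\log m)$ in both cases of Corollary 3.1.1, once $C$ exceeds an absolute constant.

### 4.2 In-Context Linear Regression

An instance consists of a design matrix $X\in\mathbb R^{N\times N}$ with singular values in $[1/\kappa,1]$, and labels $y=Xw$ with $|y|=1$. The test point $z$ is uniform on $\{\pm1\}^N$. Each prompt entry is an entry of $(X,y,z)$ or a constant. A model has *accuracy $\epsilon$* if every instance satisfies
$$\mathbb E_z(T-w^\top z)^2\le\epsilon^2|w|^2.$$

**Theorem 4.2** (Depth of Linear Regression). *Fix $C,\alpha\ge1$, and let $N$ be sufficiently large. Let $3\le\kappa\le N^{1/\log\log N}$ and $1/N\le\epsilon\le1/8$.*

1. *Suppose a smooth Transformer has accuracy $\epsilon$, scale $N^C$, and scores at most $(\log N)^\alpha$ on all instances and test points. Then its depth is $\Omega_{C,\alpha}(\log\kappa+\log\log(1/\epsilon))$.*
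2. *Depth $O(\log\kappa+\log\log(1/\epsilon))$ suffices, with scale $N^{O(1)}$ and logits at most $1$.*

*Proof.* See Section D.8. $\square$

### 4.3 Expansive Subroutines

Lemma 3.2 alone gives a much larger bound when the subroutines stretch distances. Let $f(t)=2t^2-1$, a $4$-Lipschitz self-map of $[-1,1]$.

**Proposition 4.1.** *Let the input entries of a smooth Transformer be affine in $t\in[-1,1]$, so that any fixed prompt is allowed. Suppose it has scale $W\ge3$ and scores always at most $B\ge2$. If it approximates $f^{\circ m}$ uniformly within $1/4$, then*
$$D=\Omega\big(m/\log(B\log W)\big).$$

*Proof.* Put $t=\cos\theta$, so that $f^{\circ m}(t)=\cos(2^m\theta)$. The output $u(\theta)$ satisfies $\mathbb E_\theta[u\cos(2^m\theta)]\ge1/4$.

By Lemmas 3.1 and 3.2, $u$ is holomorphic and bounded by $W^{O(1)}$ on a strip of half-width $\rho=(B\log W)^{-O(D)}$. Shifting the contour bounds the same Fourier coefficient by $W^{O(1)}e^{-\rho2^m}$. Hence $2^m\le(B\log W)^{O(D)}$. $\square$

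**Comparison with Existing Works.** Sanford et al. (2024) obtain an $\Omega(\log m)$ bound for $m$-hop retrieval, assuming a conjecture on massively parallel computation and a sublinear size per token. Chen et al. (2025) need no conjecture. They require a causal mask and at most $n^{2^{-4D}}$ bits per token on prompts of length $n$. Both works treat discrete tasks and allow arbitrary tokenwise computation. Theorem 3.1 treats a continuous task and assumes smoothness and bounded scores. In return it is unconditional, holds on average, and covers unmasked models of any polynomial width.

## Impact Statement

This paper is mathematical and introduces no system or dataset.

# Appendix

## A Conclusion and Discussion

For smooth Transformers with bounded scores, polynomial width cannot replace depth in executing a program. In the range of Theorem 3.1, scale $d^C$ still requires depth $\Omega(\log m/\log(2C))$.

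The theorem has three main limits.

- It does not cover ReLU, or scores of arbitrary polynomial size. Such models can implement threshold gates. Removing these restrictions therefore meets the circuit-complexity barriers discussed by Vardi et al. (2021) and Chen et al. (2025).
- It needs a prompt that varies smoothly with the program. Weights written as digit strings are not covered.
- The lower bound is tight only in the stated ranges of $m$, and we have not optimized its constants.

## B Related Work

**Prompts as Programs.** Hu et al. (2026) supply the setting and the composition question. Other universality results for fixed models include Petrov et al. (2024), Liu et al. (2026) and Hsu & Lai (2026). Our upper bounds use known ideas. Giannou et al. (2023) multiply matrices by linearizing softmax, and Liu et al. (2023) use logarithmic-depth product trees.

**Depth for Numerical Tasks.** Fu et al. (2024) and Giannou et al. (2024) construct Transformers that run Newton-type iterations. Gatmiry et al. (2024) prove a $\log\kappa$ depth bound for linear attention. Roy & Karmakar (2026) and Zhao et al. (2026) prove logarithmic depth bounds for polynomial executors. Theorem 4.2 allows softmax and non-polynomial activations. Proposition 4.1 is an analytic version of the oscillation argument of Telgarsky (2016).

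**Iterated Matrix Multiplication.** The use of partial derivatives against this problem is due to Nisan & Wigderson (1996). Limaye et al. (2021) prove superpolynomial lower bounds for constant-depth arithmetic circuits. Their result concerns exact computation and needs no bound on coefficients. The depth bound it yields is doubly logarithmic in $m$. Rossman (2014) proves an average-case Boolean analogue for short paths. Our tracking of subpaths is close in spirit to his method.

**Analytic Tools.** Lemma 3.2 uses the classical three-lines theorem. Lemma C.1 below is a compact-group form of Meyer's divergence inequality from Malliavin calculus. To our knowledge, the subdivision and descent argument of Proposition 3.1 is new.

## C Supplementary Theoretical Backgrounds

On $SO(d)$, write $\partial_\alpha$ for $\partial^{ab}$ with $\alpha=(a,b)$ and $a<b$. These fields are orthonormal for a bi-invariant metric. They are skew-adjoint for Haar measure and commute with $\Delta=\sum_\alpha\partial_\alpha^2$. Let $R_\alpha:=\partial_\alpha(-\Delta)^{-1/2}$, defined to be zero on constants.

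**Theorem C.1** (Riesz Transforms on Compact Lie Groups; Arcozzi, 1998). *There is an absolute constant $K_0$ such that, for every $d$, every $1<q\le2$ and every scalar function $v$,*
$$\Big\|\Big(\sum_\alpha|R_\alpha v|^2\Big)^{1/2}\Big\|_q\le\frac{K_0}{q-1}\|v\|_q .$$

**Lemma C.1** (Divergence Inequality). *Let $V_\alpha$ be smooth functions from $SO(d)$ to a Euclidean space. For $p\ge2$,*
$$\Big\|\,\Big|\sum_\alpha\partial_\alpha V_\alpha\Big|\,\Big\|_p\le K_0^2p^2\Big\|\Big(\sum_{\alpha,\beta}|\partial_\beta V_\alpha|^2\Big)^{1/2}\Big\|_p .$$

*Proof.* We first extend Theorem C.1 to vector-valued $v=(v_i)$. Apply it to $\sum_ig_iv_i$ with independent standard Gaussians $g_i$, and average the $q$-th powers. For any vectors $w_i$,
$$\mathbb E\Big|\sum_ig_iw_i\Big|^q\ge\mathbb E|g_1|^q\Big(\sum_i|w_i|^2\Big)^{q/2},$$
with equality for scalars. To see this, diagonalize the Gram matrix and use concavity of $t^{q/2}$. So the extension holds with the same constant.

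By duality, $(F_\alpha)\mapsto\sum_\alpha R_\alpha F_\alpha$ has norm at most $K_0p$ on vector-valued $L^p$. Apply this bound twice to the identity
$$\sum_\alpha\partial_\alpha V_\alpha=-\sum_\alpha R_\alpha\sum_\beta R_\beta\,\partial_\beta V_\alpha.\qquad\square$$

## D Proofs of Main Text

### D.1 Proof of Lemma 3.2

We use induction on the level. By the maximum principle, a leaf satisfies $|u(z)|\le e^{\beta\max_i|\operatorname{Im}z_i|}\sup_{\mathbb R^r}|u|$. This proves the base case. Now suppose the inputs of $u$ satisfy the claim with $\rho=\rho_{\ell-1}$. Put $\rho'=\rho/(40\beta)$.

**Step 1: A Crude Bound.** Let $x,y\in\mathbb R^r$ with $\max_i|y_i|<\rho'$. Let $h$ be an input of $u$ that is a score. The function $\zeta\mapsto h(x+40\beta\zeta y)-h(x)$ vanishes at $0$ and is bounded by $4\beta$ on the unit disc. Schwarz's lemma gives
$$|h(x+iy)-h(x)|\le1/10.$$

In a softmax gate, each exponential therefore changes by a factor within $0.11$ of $1$. The denominator does not vanish, and $|u|\le2$. In an activation gate, the argument stays in the domain of $\varphi$, and $|u|\le W$. Affine and product gates are bounded by $9W^2$.

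Thus $u$ is holomorphic and bounded by $W^3$ on the tube of half-width $\rho'$.

**Step 2: Interpolation.** Put $\theta=1/(3\log W)$ and $b=\max\{1,\sup_{\mathbb R^r}|u|\}$. Let $\max_i|y_i|<\theta\rho'=\rho_\ell$. Apply the three-lines theorem to $\zeta\mapsto u(x+\zeta y/\theta)$ on $0\le\operatorname{Im}\zeta\le1$. At $\zeta=i\theta$ it gives
$$|u(x+iy)|\le b^{1-\theta}W^{3\theta}\le eb\le3b.\qquad\square$$

### D.2 Proof of Lemma 3.3

**Step 1: Random Tori.** Let $J=\sum_{a\le d/2}\Omega_{2a-1,2a}$. For $i\in S$, let $J_i$ be independent conjugates of $J$ by Haar elements of $O(d)$. Replace $A_i$ by $e^{z_iJ_i}A_i$ for each $i\in S$.

The eigenvalues of $J$ lie in $\{0,\pm\sqrt{-1}\}$. So we obtain a $2\pi$-periodic circuit on $\mathbb R^S$ whose leaves are trigonometric polynomials of degree at most $B$. Let $Y$ be the value of $\prod_{i\in S}\partial_{z_i}u$ at $z=0$.

The entries of $J_i$ above the diagonal are uncorrelated, by invariance under diagonal sign changes. Their common variance is $\lfloor d/2\rfloor/\binom d2\ge1/d$. Hence $|\nabla_Su|^2\le2^{|S|}\mathbb E_J[Y^2]$. Since $p_0\ge2$,
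$$\big\||\nabla_Su|\big\|_{p_0}\le2^{|S|/2}\|Y\|_{p_0},\tag{3}$$
where the right side averages over both $A$ and the $J_i$.

**Step 2: All Tori.** Lemma 3.2 always applies with $\beta=W$. Since $120\log W\le W$, the tube has half-width at least $W^{-2(L+1)}$.

Put $G=W^{4(L+1)}$. Cauchy's estimates show that $|Y|\le G^s$. They also show that every gate is $G$-Lipschitz in $z$ for the maximum norm.

**Step 3: Bad Tori Are Rare.** Call the torus *bad* if some score exceeds $2B$ somewhere on it. By Step 2, that score then exceeds $B$ on at least a fraction $(\pi G)^{-s}$ of the torus.

For fixed $z$ and $J_i$, the perturbed matrices are independent and Haar distributed. Therefore, by (1),
$$\Pr[\text{bad}]\le\delta(\pi G)^s\le G^{-2sp_0}G^{2s}\le G^{-sp_0}.$$
Bad tori contribute at most $1$ to $\|Y\|_{p_0}$.

**Step 4: The Other Tori.** Here Lemma 3.2 applies with $\beta=2B$, and $|u|\le2\mu(u)$ on the torus. Cauchy's estimate gives
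$$|Y|\le6\mu(u)(240B\log W)^{(\ell+1)|S|}.$$
Insert both contributions into (3). The claim follows because $7\cdot2^{|S|/2}\le10^{|S|}$. $\square$

### D.3 Proof of Lemma 3.4

Let $H$ be $\nabla_Su$ with the links of $\mathcal E^-$ contracted. View it as a $d\times d$ matrix indexed by $(b_j,a_i)$, whose entries are tensors in the remaining legs. Write $\langle H,F\rangle=\sum_{b,a}H_{ba}F_{ba}$.

No link of $\mathcal E^-$ involves $A_q$. Hence
$$\Psi(u;S,\mathcal E)=d^{-1/2}|\langle H,M_{ji}\rangle|,\qquad|H|=\Psi(u;S,\mathcal E^-),\qquad|\nabla_{\{q\}}H|=\Psi(u;S^+,\mathcal E^-).$$

**Step 1: A Pointwise Identity.** We have $\partial_q^{ab}M_{ji}=M_{jq}\Omega_{ab}M_{qi}$ and $\sum_{a<b}\Omega_{ab}^2=-(d-1)I$. Put $V_{ab}=\langle H,M_{jq}\Omega_{ab}M_{qi}\rangle$. The product rule gives
$$(d-1)\langle H,M_{ji}\rangle=\sum_{a<b}\langle\partial_q^{ab}H,M_{jq}\Omega_{ab}M_{qi}\rangle-\sum_{a<b}\partial_q^{ab}V_{ab}.\tag{4}$$

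Since $\partial_q^{ba}=-\partial_q^{ab}$, the first sum equals
$$\sum_{a,b}\langle\partial_q^{ab}H,\;M_{jq}e_ae_b^\top M_{qi}\rangle.$$
This contracts $(b_j,a_q)$ through $M_{jq}$ and $(b_q,a_i)$ through $M_{qi}$. Its norm is exactly $d^{3/2}\Psi(u;S^+,\mathcal E^+)$.

**Step 2: The Divergence Term.** Put $U=M_{jq}^\top HM_{qi}^\top$, so that $V_{ab}=U_{ab}-U_{ba}$. Then
$$\partial_q^{a'b'}U=M_{jq}^\top(\partial_q^{a'b'}H)M_{qi}^\top+U\Omega_{a'b'}^\top .$$
Summed over $a'<b'$, the squared norms of these two terms are $\frac d2|\nabla_{\{q\}}H|^2$ and $(d-1)|H|^2$. It follows that
$$\Big(\sum_{a<b}\sum_{a'<b'}|\partial_q^{a'b'}V_{ab}|^2\Big)^{1/2}\le\sqrt{2d}\,\big(|\nabla_{\{q\}}H|+|H|\big).$$

Apply Lemma C.1 in $A_q$, and integrate over the other matrices. Finally, divide (4) by $(d-1)\sqrt d$. Since $d/(d-1)\le2$, the claim holds with $c_R=3K_0^2$. $\square$

### D.4 Proof of Lemma 3.5

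Faà di Bruno's formula gives
$$\nabla_Su=\sum_{\pi=\{I_1,\dots,I_\nu\}}\ \sum_{j_1,\dots,j_\nu}(\partial_{j_1}\cdots\partial_{j_\nu}\Phi)\ \nabla_{I_1}h_{j_1}\otimes\cdots\otimes\nabla_{I_\nu}h_{j_\nu}.$$

**Step 1: Contract One Term.** First contract the links inside each part. The $r$-th factor then has norm $\Psi(h_{j_r};I_r,\mathcal E_{I_r})$.

For each cut link, absorb its orthogonal matrix into one of its legs. This preserves norms and leaves $d^{-1/2}$ times an ordinary index contraction between two factors.

Now merge the factors one at a time. At each merge, contract all links between the new factor and the earlier ones. This is a matrix product, and the Frobenius norm is submultiplicative. The contracted tensor product therefore has norm at most
$$d^{-\operatorname{cut}(\pi)/2}\prod_r\Psi(h_{j_r};I_r,\mathcal E_{I_r}).$$

**Step 2: Sum the Coefficients.** It remains to show, for $\nu\ge1$, that
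$$\sum_{j_1,\dots,j_\nu}|\partial_{j_1}\cdots\partial_{j_\nu}\Phi|\prod_r\mu(h_{j_r})\le2W^2(2B\nu)^\nu.$$
For affine and product gates, the left side is at most $2W^2$. For an activation gate, it is at most $\nu!\,WB^\nu$ by Cauchy's estimate.

For a softmax gate, write $P_j=e^{h_j}/\sum_ie^{h_i}$. A monomial $F=\prod_jP_j^{n_j}$ of total degree $r$ satisfies
$$\partial_jF=n_jF-rP_jF.$$
Summed over $j$, the absolute values of these terms total $2rF$. Each term has degree at most $r+1$. Starting from $P_1$, the total after $\nu$ derivatives is thus at most $2^\nu\nu!$. The left side is at most $2^\nu\nu!B^\nu$. $\square$

### D.5 Proof of Proposition 3.1

We use induction on $\ell$ and, for fixed $\ell$, on $t=|\mathcal E|$. Lemma 3.3 handles $t=0$. If $t\ge1$ and $u$ is a leaf, then $\nabla_Su=0$, because $|S|\ge2$ and $u$ depends on one matrix. This also settles $\ell=0$.

Now let $\ell,t\ge1$ and $u=\Phi(h_1,\dots,h_n)$. Write
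$$\Lambda=\Lambda_\ell,\qquad p=p_\ell,\qquad \Theta=\mu(u)\Lambda^{|S|}d^{-t/2}.$$

**Step 1: Split One Link.** Choose $(i,j)\in\mathcal E$. Put $q_r=i+rk^{\ell-1}$ for $0\le r<k$. For $r=1,\dots,k-1$, apply Lemma 3.4 to split $(q_{r-1},j)$ at $q_r$.

Call the final configuration $(S',\mathcal E')$. It has $|S|+k-1$ positions and $t+k-1$ links. All these links have length at least $k^{\ell-1}$.

**Step 2: Bound the Errors.** The $r$-th split produces two error terms, each with coefficient $2^{r-1}c_Rp^2/d$. In both, discard the short links created so far. This can only increase them.

What remains has the $t-1$ other original links and at most $|S|+k-1$ positions. The quantity $|S|+k|\mathcal E|$ has not increased, so the induction on $t$ applies. The errors total at most
$$2^k\,\frac{c_Rp^2}{d}\,\mu(u)\Lambda^{|S|+k}d^{-(t-1)/2}=\frac{(2\Lambda)^kc_Rp^2}{\sqrt d}\,\Theta.\tag{5}$$

**Step 3: Descend One Level.** We have
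$$|S'|+k|\mathcal E'|\le|S|+kt+k^2\le(L-\ell+2)k^2\le s.$$
So the claim for level $\ell-1$ applies to every $(h_j;I,\mathcal E'_I)$ with $\emptyset\ne I\subseteq S'$.

A maximum over $n\le W$ functions costs a factor $n^{1/p_{\ell-1}}\le2$ in $L^{p_{\ell-1}}$. Hence
$$\Big\|\max_j\frac{\Psi(h_j;I,\mathcal E'_I)}{\mu(h_j)}\Big\|_{p_{\ell-1}}\le2\Lambda_{\ell-1}^{|I|}d^{-|\mathcal E'_I|/2}.$$

Apply Lemma 3.5. Each partition has at most $s$ parts and $p_{\ell-1}=sp$, so Hölder's inequality applies to each product. There are at most $s^{|S'|}$ partitions. Every link is either cut or lies inside one part, and in both cases it contributes $d^{-1/2}$. Therefore
$$\|\Psi(u;S',\mathcal E')\|_p\le2W^2(4Bs^2\Lambda_{\ell-1})^{|S'|}d^{-(t+k-1)/2}\le\frac{2\Lambda^k}{\sqrt d}\,\Theta.\tag{6}$$
The last step uses $4Bs^2\Lambda_{\ell-1}\le\Lambda$, $\mu(u)\ge1$ and $W^2d^{-(k-1)/2}=d^{-1/2}$.

**Step 4: Combine.** The term in (6) carries the coefficient $2^{k-1}$ from Step 1. Adding (5) and using (1), we obtain
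$$\|\Psi(u;S,\mathcal E)\|_p\le\frac{(2\Lambda)^k(1+c_Rp^2)}{\sqrt d}\,\Theta\le\Theta.\qquad\square$$

### D.6 Proof of Theorem 3.1

**Step 1: Check the Setup.** Lemma 3.1 gives a circuit with $L=O(D)$ levels and score bound $2B$. Its scale is $W=d^{C'}$ for an integer $C'\ge7$ with $C'=O(C)$. We use the standing setup with $C'$ and $2B$ in place of $C$ and $B$.

For large $c_0$, condition (2) implies $2B\le W$, $\log d\ge2$ and $CD\le\log d$. Thus $L$, $s$ and $\log W$ are all $(\log d)^{O(1)}$. It follows that
$$(2\Lambda_L)^k(1+c_Rp_0^2)\le(B\log d)^{O(CD)},$$
$$8(L+1)sp_0\log W\le(\log d)^{O(D)},\qquad k^{L+1}\le(2C)^{O(D)}.$$
The implied constants do not depend on $c_0$. For sufficiently large $c_0$, condition (1) holds and $j\ge k^{L+1}$.

**Step 2: Integrate by Parts.** Let $S=\{k^L,2k^L,\dots,k\cdot k^L\}$, and let $\mathcal E$ contain its $k-1$ links. Put $F=e^\top M_{j0}x$.

For $q\in S$, the function $F$ is linear in $A_q$. So $\sum_{a<b}(\partial_q^{ab})^2F=-(d-1)F$, and
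$$\mathbb E[uF]=\frac1{d-1}\sum_{a<b}\mathbb E[\partial_q^{ab}u\cdot\partial_q^{ab}F].$$
The derivative $\partial_q^{ab}F$ is still linear in every other matrix indexed by $S$. We can therefore repeat this step at all $k$ positions.

As in Section D.3, the result contracts $d^{k/2}\nabla_Su$ along $\mathcal E$, without the factors $d^{-1/2}$. The two remaining legs are contracted with unit vectors. Proposition 3.1 now gives
$$|\mathbb E[uF]|\le\frac{d^{k-1/2}}{(d-1)^k}\,\mathbb E\,\Psi(u;S,\mathcal E)\le W(2\Lambda_L)^kd^{-k/2}\le d^{-C'-1/2}\le d^{-7}.$$

**Step 3: Bound the Error.** Summing over the $d$ output coordinates gives $|\mathbb E\langle T,M_{m0}x\rangle|\le d^{-6}$. Since $|M_{m0}x|=1$, expanding the square proves the last claim. $\square$

### D.7 Proof of Theorem 4.1

Use $n=d+1$ tokens, and keep $I_n$ in the residual stream. Store a $d\times d$ matrix $U$ in $d$ rows as $[U,0]$.

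**Step 1: One Head Multiplies.** Let $\|U\|_{\rm op}\le2$ and $0<\xi\le1/4$. Take keys $[U,0]$, values $\frac n\xi[I_d,-\mathbb 1_d]$, and a query $\xi y$ with $|y|\le2$. Put $\lambda=U^\top y$. All logits are at most $1$, and output coordinate $j$ equals
$$\frac n\xi\cdot\frac{e^{\xi\lambda_j}-1}{1+\sum_ie^{\xi\lambda_i}}=\lambda_j+O(\xi).\tag{7}$$
The output is exactly zero when $y=0$. Given stored matrices $U$ and $Y$ of operator norm at most $2$, one head therefore stores $U^\top Y$ in fresh rows. Its error in operator norm is $O(d\xi)$.

**Step 2: Build the Tree.** The prompt stores $A_m,\dots,A_1$ and $xe_1^\top$. The first layer computes their transposes by taking $Y=I$. Each later layer multiplies adjacent pairs, using
$$UY=(U^\top)^\top Y,\qquad(UY)^\top=Y^\top U^\top.$$
After $\lceil\log_2(m+1)\rceil$ such layers, the first column of the root holds the answer.

The exact matrices all have operator norm at most $1$. So an error $\eta\le1$ grows to at most $3\eta+O(d\xi)$ in one layer. The final error is $O(m^2d\xi)$. Choose $\xi=c\epsilon/(m^2d)$ with $c$ small. $\square$

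### D.8 Proof of Theorem 4.2

**Lower Bound.** Put
$$m=\lfloor\kappa\log(1/\epsilon)/6\rfloor\ge1,\qquad d=\lfloor N/(2m)\rfloor,\qquad\gamma=\frac{\kappa-1}{\kappa+1}.$$
For large $N$, we have $d\ge\max\{m,\sqrt N\}$ and $\log m=O(\log d/\log\log d)$. Also $\gamma^{2m}\ge e^{-6m/\kappa}\ge\epsilon$.

Split $\mathbb R^N$ into blocks $0,\dots,2m-1$ of dimension $d$, followed by padding. Draw Haar rotations $A_1,\dots,A_{2m-1}$. Define $Q$ by $(Qv)_j=A_jv_{j-1}$ for $1\le j<2m$, with zeros elsewhere. Set
$$X=\frac{I-\gamma Q}{1+\gamma},\qquad y=(x,0,\dots,0).$$
Since $\|Q\|_{\rm op}\le1$, the singular values of $X$ lie in $[1/\kappa,1]$. The solution has blocks $w_j=(1+\gamma)\gamma^jM_{j0}x$. Their norms do not depend on the rotations.

Let $\tau=\sum_{j\ge m}w_j^\top z_j$ and $\nu^2=\sum_{j\ge m}|w_j|^2$. Then
$$\mathbb E\tau^2=\mathbb E[\tau\,w^\top z]=\nu^2=\frac{\gamma^{2m}}{1+\gamma^{2m}}|w|^2\ge4\epsilon^2|w|^2 .$$

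Suppose $D<c\log m$ for a small $c=c(C,\alpha)$. For each fixed $z$, the interface has degree $1$, the scale is at most $d^{2C}$, and the scores are at most $(2\log d)^\alpha$. As in Corollary 3.1.1, Theorem 3.1 applies to every $j\ge m$. It gives
$$|\mathbb E[T\tau]|\le\sum_{j\ge m}|w_j|\sqrt d\,d^{-7}\le\nu d^{-6}.$$
By Cauchy–Schwarz,
$$\|T-w^\top z\|_2\ge\nu-d^{-6}>\epsilon|w|,$$
because $|w|\ge1$ and $d^{-6}<\epsilon$. This contradicts the assumed accuracy. Hence $D\ge\max\{1,c\log m\}$, which proves part 1.

**Upper Bound.** Put the examples in the first $N$ tokens. Put $z$ in separate rows of the last token, and add one-hot positions. In the notation of Section D.7, the embedding stores $X^\top$ and $e_1y^\top$.

Two layers of (7) compute $R_0=I-X^\top X$ and $v_0=X^\top y$. Each further layer computes
$$R_{j+1}=R_j^\top R_j,\qquad v_{j+1}=\tfrac12(I+R_j)^\top v_j.$$
The exact values have norm at most $1$, and $2^rv_r=(I-R_0^{2^r})w$. Take $r=\lceil\log_2(\kappa^2\log(2/\epsilon))\rceil$. Since $\|R_0\|_{\rm op}\le1-\kappa^{-2}$, we get $|2^rv_r-w|\le\epsilon|w|/2$.

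One more head computes $v_r^\top z/\sqrt N$, and the readout multiplies by $2^r\sqrt N$. Errors from (7) grow by a constant factor per layer, and $r=O(\log N)$. So some $\xi=N^{-O(1)}$ keeps the added error below $\epsilon/2\le\epsilon|w|/2$. The depth is $r+3$. $\square$
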